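# How Many Dimensions Does a Random Projection Need to Preserve a Non-negative Factorization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharan, Tai, Bailis and Valiant learn a rank-$r$ non-negative matrix factorization (NMF) $M=WH$ by factorizing a random projection of $M$. When $H$ has random $k$-sparse rows of length $n$, they show that $O((r+k)\log n)$ dimensions make the projected factorization the *sparsest* one. We determine how many dimensions make it the *only non-negative* one. For separable $H$ with at most $k$ non-zeros per row, $r\ge3$ and $n\ge rk$, the optimal dimension over all oblivious non-negative projections is $\Theta(\min\{n,rk\log r\})$. In their random model, with half-normal entries in $H$ and $p$ ones per column of the projection, we find a sharp threshold $\Lambda(W)kp/\ln k$ for every identifiable dictionary $W$. This second result assumes that $r$, $p$ and $\ln n$ are at most a small power of $k$, and that $n\ge r^3k\ln^2k$. The constant $\Lambda(W)$ is $1$ for sufficiently scattered dictionaries, typically $\Theta(1+r/z)$ in a random model with $z\ge2$ zeros per column, and $(1-o(1))r$ for an explicit example.

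## 1 Introduction

Does a random projection preserve the solution of an NMF problem? Sharan et al. [1] propose to replace $M=WH$ by $MP^T$, where $P$ is a sparse binary $d\times n$ matrix. They factorize the smaller matrix and recover each row of $H$ by compressive sensing. This works if the factorization step returns $HP^T$. Their main theorem shows that $HP^T$ is the sparsest possible right factor once $d\ge 400p(r+k)$, where $p=O(\log n)$ is the number of ones per column of $P$.

That theorem never uses non-negativity. Their NMF experiments, on the other hand, use a standard solver with no sparsity penalty, for which every exact non-negative factorization is a global optimum. It is therefore natural to try to strengthen the theorem: if the NMF of $M$ is unique, is the NMF of $MP^T$ unique at a similar dimension?

**Our contributions.** We show that this strengthening is false in general, and find the correct dimension.

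*Every non-negative projection pays the product $rk$.* For separable $H$, with $r\ge3$ and $n\ge rk$, the best oblivious non-negative projection has $\Theta(\min\{n,rk\log r\})$ rows (Theorem 1). The lower bound allows arbitrary weights and arbitrary dependence among the entries of $P$. The projection of [1] attains it, unless the identity already does.

*Each dictionary has its own sharp threshold.* For the random $H$ and $P$ of [1], uniqueness appears at $d\approx\Lambda(W)kp/\ln k$, where $\Lambda(W)$ is given by a variational formula (Theorem 2). Sharpness requires $r,p,\ln n\le k^\eta$ for a small $\eta$, and $n\ge r^3k\ln^2k$. The underlying lower bound needs only $n\ge rk$.

*The threshold ranges over a factor of $r$.* We evaluate $\Lambda$ for three classes of dictionaries (Theorem 3). For an explicit dictionary and $p=\Theta(\log n)$, the model of [1] requires $d=\Omega(rk)$. In the regime of Theorem 2, minimum-volume NMF removes the factor $\Lambda(W)$ (Corollary 1).

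All results concern exact factorizations. The lower bounds apply to unregularized NMF of the projected matrix, and do not restrict decoders that use sparsity.

## 2 Related Work

**Compressed factorization.** The closest work is [1] and its later version [2], both of which prove the sparsest-factorization guarantee above. Chaudhry and Rebrova [3] give guarantees for sketched NMF objectives. Their variables are the full-size factors, so non-negativity is imposed on $H$ itself. In the problem studied here it is imposed only on $HP^T$.

**Uniqueness of NMF.** Donoho and Stodden [4] gave sufficient conditions based on separability. Huang, Sidiropoulos and Swami [5] proved uniqueness when both factors are sufficiently scattered. Fu, Huang and Sidiropoulos [6] showed that one scattered factor suffices under a determinant criterion. Krone and Kubjas [7] study uniqueness through infinitesimal motions and suggest looking for an analogue of the stress matrices of rigidity theory. We use an infinitesimal motion in Appendix B, and Lemma 5 is in the spirit of their suggestion. Moitra [8] constructed instances whose non-negative rank is not determined by small sets of rows. These works do not treat random projections.

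**Group testing.** Our masked positions are a weighted form of the disguised items of group testing. Using a correlation inequality to find many such items is an idea from that literature [9, 10]. What is new here is the reduction from NMF and the treatment of arbitrary non-negative weights.

**Random polytopes.** Dyer, Füredi and McDiarmid [11] located thresholds for random polytopes through half-space probabilities and the Cramér transform. We follow this approach, but need an estimate for compound Poisson vectors that is uniform over half-spaces in growing dimension.

## 3 Our Approach

Throughout, $r\ge2$, and a *dictionary* is a non-negative $m\times r$ matrix $W$ of rank $r$. We write $\mathbf 1$ for the all-ones vector and $J$ for the all-ones matrix. The norm $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between uses.

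A matrix is *monomial* if it is a permutation matrix times a positive diagonal matrix. A non-negative factorization $WH$ is *unique* if every non-negative factorization of the product with inner dimension $r$ has the form $(WX^{-1})(XH)$ with $X$ monomial.

Call an invertible, non-monomial $X$ a *rival* of $W$ if $WX^{-1}\ge0$. Two rank-$r$ factorizations of a rank-$r$ matrix differ by an invertible matrix, which gives the following standard fact.

**Fact 1.** *If $XH\ge0$ for some rival $X$, then $WH$ is not unique. If $H$ has rank $r$ and there is no such rival, then $WH$ is unique.*

We call $W$ *identifiable* if it has no non-negative rival. The matrix $H$ is *separable* if its columns include a positive multiple of each coordinate vector. For separable $H$, the factorization $WH$ is unique exactly when $W$ is identifiable.

Projection adds columns of $H$ together, which moves them towards the interior of the orthant. A rival with a negative entry can then become a valid solution. Our task is to determine when this happens.

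### 3.1 The projection matrix and the random model

The *sparse binary projection* $P\in\{0,1\}^{d\times n}$ has independent columns, each with $p$ ones in uniformly random rows.

In the *random model*, $P$ is a sparse binary projection and $H$ is independent of $P$. The rows of $H$ have independent, uniformly random supports of size $k$. The non-zero entries are independent copies of $Y=|N(0,1)|$. This is the non-negative version of the model in [1], whose theorem allows any continuous distribution. When $n\ge2rk$, the matrix $H$ is separable with probability at least $1-r2^{-k}$. We write $\tilde H=HP^T$ and $\theta=kp/d$.

### 3.2 The threshold constant

Let $\varphi(t)=\mathbb E e^{tY}$. For $x\in\mathbb R^r$ with a negative entry, define
$$F(x)=\sum_{j=1}^r\big(1-\varphi(-x_j)\big),\qquad \rho(x)=\sup_{\tau\ge0}F(\tau x).$$
Set $\rho(x)=\infty$ if $x\ge0$. We will show that a column $h$ of $\tilde H$ has $x^Th<0$ with probability roughly $e^{-\theta\rho(x)}$. A rival is eliminated as soon as one of its rows $x_1,\dots,x_r$ is violated, so we define
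$$\Lambda(W)=\sup_{X\text{ a rival of }W}\ \min_i\rho(x_i).$$

For identifiable $W$ we have $1\le\Lambda(W)\le r-1$. For the upper bound, every rival has a row with a negative entry, and only the positive entries of that row contribute positively to $F$. For the lower bound, $I-\delta e_1e_2^T$ is a rival, and taking $\tau=\delta^{-1/2}$ gives $F(\tau(e_1-\delta e_2))\to1$ as $\delta\to0$.

Table 1: The dimension needed for uniqueness. The last three rows assume the regime of Theorem 2(b).

| Instance | Projection | Dimension $d$ |
|---|---|---|
| Worst separable $H$, worst identifiable $W$ | best non-negative | $\Theta(\min\{n,rk\log r\})$ |
| Random $H$, sufficiently scattered $W$ | sparse binary | $(1\pm\varepsilon)\,kp/\ln k$ |
| Random $H$, random $W$ with $z\ge2$ zeros per column | sparse binary | $\Theta(1+r/z)\,kp/\ln k$ |
| Random $H$, worst identifiable $W$, large $r$ | sparse binary | $(1\pm\varepsilon)\,rkp/\ln k$ |

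## 4 Limits and guarantees for projected NMF

### 4.1 The optimal dimension over all non-negative projections

**Theorem 1.** *Let $r\ge3$, $k\ge1$ and $n\ge rk$.*

*(a) There is an identifiable dictionary $W$, with at most $2r$ rows and entries in $\{0,1,2\}$, with the following property. For every distribution on non-negative $d\times n$ matrices $P$ with $d\le c\min\{n,rk\ln r\}$, there is a separable $H\in\{0,1\}^{r\times n}$ with at most $k$ ones per row such that $W(HP^T)$ is not unique with probability at least $1/2$.*

*(b) Let $W$ be identifiable, and let $H\ge0$ be separable with at most $k$ non-zeros per row. For the sparse binary projection with $d\ge2rkp$, the factorization $W(HP^T)$ is unique with probability at least $1-r2^{-p}$.*

Taking $p=\lceil\log_2(10r)\rceil$ in (b), or taking $P=I$, matches (a) up to a constant factor.

*Proof.* For (b), fix for each $j$ a column of $H$ proportional to $e_j$. The other non-zero columns of $H$ are sent to at most $rkp\le d/2$ buckets. All $p$ buckets of the fixed column lie among these with probability at most $2^{-p}$. Hence $HP^T$ is separable with probability at least $1-r2^{-p}$.

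For (a), we first build a dictionary for which each of several columns of $H$ is individually necessary. We then show that a projection with few rows hides one of these columns.

Split the coordinates into $s\ge1$ *rare* ones and $s'=r-s\ge2$ *common* ones. Let $W_s$ have the rows
$$(\mathbf 1,e_j),\qquad(0,\mathbf 1+e_j),\qquad(e_b,\mathbf 1),\qquad j\in[s'],\ b\in[s].$$
The last two families span $\mathbb R^r$. For $b\in[s]$, let $X_b$ have the $r$ rows
$$(-e_b,\mathbf 1),\qquad(e_b,e_j)\ \text{ for }j\in[s'],\qquad(e_{b'},0)\ \text{ for }b'\ne b.$$

**Lemma 1.** *$W_s$ is identifiable, and each $X_b$ is a rival of $W_s$.*

*Proof.* The rows $(\mathbf 1,e_j)$ and $(0,\mathbf 1+e_j)$ are sums of rows of $X_b$. The vectors $(0,\mathbf 1)$ and $(e_b,\mathbf 1)$ are convex combinations of $(-e_b,\mathbf 1)$ and $\sum_j(e_b,e_j)=(s'e_b,\mathbf 1)$. Adding $(e_{b'},0)$ to $(0,\mathbf 1)$ gives the remaining rows of $W_s$. Thus $W_s=W'X_b$ with $W'\ge0$, and $X_b$ is invertible because $W_s$ has rank $r$.

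Now suppose $W_s=W'X$ with $W',X\ge0$, and fix $b$. The matrix $W_s$ has $r-1$ independent rows that vanish at $b$, and these can use only rows of $X$ that vanish at $b$. So exactly one row of $X$ is positive at $b$. Its support lies in the supports of $(e_b,\mathbf 1)$, $(\mathbf 1,e_1)$ and $(\mathbf 1,e_2)$, so it is a multiple of $(e_b,0)$.

The other $s'$ rows of $X$ vanish on all rare coordinates. The row $(\mathbf 1,e_j)$ then forces one of them to be a multiple of $(0,e_j)$. Hence $X$ is monomial. □

We take $H$ to have disjoint row supports. Rare row $b$ has a single one, at position $i_b$. The common rows have $k$ ones each, and together occupy a set $B$ of $s'k$ positions.

Say that position $i$ is *masked* by a set if, in every row of $P$, some position in the set has weight at least that of $i$. If $i_b$ is masked by $B$, then $X_bHP^T\ge0$ and uniqueness fails. By averaging, it suffices to give a random choice of $H$ for which this happens with probability at least $1/2$ for every fixed $P$.

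*Bounded $r$.* Take $s=1$. Choose $(r-1)k+1$ positions, and let $i_1$ be uniform among them. In any row of $P$, it has the strictly largest weight among these positions with probability at most $1/((r-1)k+1)$. It is therefore masked with probability at least $1/2$ when $d\le rk/3$. This proves (a) for $r$ below any fixed constant.

*Large $r$.* Take $s=\lfloor r/2\rfloor$, and put $K=s'k/2\ge rk/4$ and $q=K/n\le1/2$. We may assume $d\le n/4$ and $d\le K\ln r/28$. Below, $o(1)$ refers to $r\to\infty$ and is uniform in the other parameters.

Let $S$ contain each position independently with probability $q$. For each row of $P$, form a *list* of its $L=\min\{n,\lceil2\ln K/q\rceil\}$ heaviest positions in decreasing order of weight, breaking ties arbitrarily. Every list meets $S$, except with probability $de^{-qL}=o(1)$.

Call a position *ordinary* if it is on at most $D=2dL/n$ lists. At least $n/2$ positions are ordinary. Let $A$ consist of the ordinary positions that are not the first ordinary position of any list. Then $|A|\ge n/4$.

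Let $U$ consist of the $i\in A\setminus S$ that are preceded by an ordinary element of $S$ on every list containing $i$. If every list meets $S$, then every element of $U$ is masked by $S$.

Let $R_{\ell i}\ge1$ be the number of ordinary predecessors of $i\in A$ on list $\ell$. Harris's inequality for increasing events gives
$$\Pr(i\in U)\ge\tfrac12\prod_{\ell\ni i}\big(1-e^{-qR_{\ell i}}\big).$$
The numbers $R_{\ell i}$ on a given list are distinct, and
$$\sum_{R\ge1}-\ln(1-e^{-qR})\le\frac1q\int_0^\infty-\ln(1-e^{-u})\,du=\frac{\pi^2}{6q}.$$
By Jensen's inequality,
$$\mathbb E|U|\ge\frac{|A|}2\exp\Big(-\frac{\pi^2d}{6q|A|}\Big)\ge\frac n8e^{-7d/K}\ge\frac n8r^{-1/4}.$$

Only ordinary positions affect $U$. Changing the membership of one of them in $S$ changes $|U|$ by at most $DL+1=O(n\ln^3K/K)$. The Efron–Stein inequality gives
$$\operatorname{Var}|U|\le nq(DL+1)^2=O(n^2\ln^6K/K).$$
Since $r\le4K$, Chebyshev's inequality gives $|U|\ge nr^{-1/4}/16$ with probability $1-o(1)$. Also $|S|\le2K=s'k$ with probability $1-o(1)$.

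If $|S|\le s'k$, choose distinct $i_1,\dots,i_s$ uniformly outside $S$, and extend $S$ to a set $B$ of size $s'k$ that avoids them. Otherwise use any fixed placement. This choice does not depend on $P$. When $|U|\ge nr^{-1/4}/16$, all the $i_b$ miss $U$ with probability at most $(1-r^{-1/4}/16)^s=o(1)$. So some $i_b$ is masked with probability $1-o(1)$. □

The second factorization is not a small perturbation of the first. Under $X_b$, factor $b$ no longer appears on its own, and is instead added to every common factor.

### 4.2 A sharp threshold for every dictionary

Theorem 1 chooses $H$ adversarially. We now return to the random model.

**Theorem 2.** *Let $W$ be identifiable, let $\Lambda=\Lambda(W)$, and draw $H$ and $P$ from the random model.*

*(a) If $n\ge rk$, then*
$$\Pr(W\tilde H\text{ is unique})\le rd\,\exp\Big(-\Big(1-\frac{rk}{2n}\Big)\frac{\Lambda kp}{d}\Big).$$

*(b) For every $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. Let $k\to\infty$ with $r,p,\ln n\le k^\eta$, $n\ge r^3k\ln^2k$ and $p\le d\le n$. Then, uniformly in $W$,*
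$$\Pr(W\tilde H\text{ is unique})\to\begin{cases}0&\text{if }d\le(1-\varepsilon)\Lambda kp/\ln k,\\[2pt]1&\text{if }d\ge(1+\varepsilon)\Lambda kp/\ln k.\end{cases}$$

*Proof.* The lower bound is a Chernoff bound for one rival. For the upper bound we must eliminate all rivals at once. We do so by extracting independent columns from $\tilde H$ and showing that they meet every half-space with $\rho\le\Lambda$.

For (a), fix $0<\lambda<\Lambda$ and a rival $X$ all of whose rows have $\rho>\lambda$. Let $x$ be a row with a negative entry, and choose $\tau$ with $F(\tau x)=\lambda$.

Let $h$ be a column of $\tilde H$. The corresponding row of $P$ has $N\sim\mathrm{Bin}(n,p/d)$ ones. Given this row, the coordinates $h_j$ are independent, and each is a sum of a hypergeometric number of copies of $Y$. Sampling with replacement can only increase the expectation of a convex function of that number [12, Theorem 4]. Therefore
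$$\mathbb E\big[e^{-\tau x^Th}\mid N\big]\le\prod_j\Big(1+\frac kn\big(\varphi(-\tau x_j)-1\big)\Big)^N\le e^{-Nk\lambda/n}.$$
Averaging over $N$ and using $\lambda\le r$,
$$\Pr(x^Th<0)\le\exp\Big(-\frac{np}d\big(1-e^{-k\lambda/n}\big)\Big)\le\exp\Big(-\Big(1-\frac{rk}{2n}\Big)\theta\lambda\Big).$$
Uniqueness requires a negative entry in $X\tilde H$. A union bound over its $rd$ entries, followed by $\lambda\uparrow\Lambda$, proves (a).

In the first case of (b), we have $rd\le k^{1+3\eta}$ and $\theta\Lambda\ge\ln k/(1-\varepsilon)$. That case follows from (a) when $3\eta<\varepsilon$.

The second case uses three lemmas. For $v\ge0$, define $\chi(v)=\inf_{t>0}\|tv-\mathbf 1\|^2$.

**Lemma 2.** *If $x$ has a negative entry, $v\ge0$ and $x^Tv\le0$, then $\rho(x)\le\chi(v)$.*

*Proof.* For $u\ge0$ and real $y$, maximizing $1-e^{-y}-uy$ over $y$ shows that
$$1-e^{-y}\le uy+1-u+u\ln u\le uy+(u-1)^2.$$
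Jensen's inequality gives $\varphi(-\tau x_j)\ge e^{-\tau x_j\mathbb EY}$. Taking $u=tv_j$ and summing over $j$, we get $F(\tau x)\le\tau t\,(\mathbb EY)\,x^Tv+\|tv-\mathbf 1\|^2$. □

Let $\mu_\theta$ be the law of a vector with independent coordinates, each a sum of $\mathrm{Poisson}(\theta)$ copies of $Y$. The next lemma shows that the Chernoff bound is nearly tight for every half-space, however unbalanced its coefficients. We prove it in Appendix A.

**Lemma 3.** *Let $\theta>0$ and $\beta=8+4\ln r$. If $x$ has a negative entry and $\rho=\rho(x)$, then*
$$\mu_\theta(x^Th<0)\ge\frac{\theta}{144\,r^4(1+\theta)^3}\exp\Big(-\theta\rho-2\sqrt{3\beta\theta\rho+\beta^2}\Big).$$

The columns of $\tilde H$ are dependent, since each entry of $H$ appears in $p$ of them. The following lemma, also proved in Appendix A, removes this dependence.

**Lemma 4.** *Assume the regime of (b), with $\eta\le1/2$ and $\theta\le\ln k$. Let $T=\lfloor d/(pr\ln^2k)\rfloor$ and $\theta'=\theta(1-1/(r\ln k))$. There is auxiliary information $\mathcal F$ such that the following holds with probability $1-o(1)$. Given $\mathcal F$, some $\lceil T/2\rceil$ columns of $\tilde H$ are within total variation distance $o(1)$ of independent samples from a law $\mu'\ge e^{-1}\mu_{\theta'}$.*

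Suppose that $\lambda\ge1$ and $d\ge(1+\varepsilon)\lambda kp/\ln k$, so that $\theta\lambda\le\ln k/(1+\varepsilon)$. For large $k$ we have $\beta\le5\eta\ln k$. By Lemma 3, every $x$ with $\rho(x)\le\lambda$ satisfies
$$\mu'(x^Th<0)\ge q:=\theta\,k^{-1/(1+\varepsilon)-C\sqrt\eta}.$$

Open half-spaces through the origin have VC dimension $r$. By the $\varepsilon$-net theorem [13], $(C/q)(r\ln(2/q)+\ln k)$ independent samples meet all such half-spaces of measure at least $q$, with probability at least $1-1/k$. Here
$$Tq\ge k^{\varepsilon/(1+\varepsilon)-C\sqrt\eta},\qquad r\ln(2/q)+\ln k=O(r\ln n)=O(k^{2\eta}),$$
where we used $\theta\ge1/n$. For small $\eta$, Lemma 4 therefore supplies enough samples. With probability $1-o(1)$,
$$x^T\tilde H\text{ has a negative entry for every }x\text{ with }\rho(x)\le\lambda.\tag{1}$$

Assume (1). A non-zero $x$ with $\mathbf 1^Tx\le0$ has $\rho(x)=0$, by Lemma 2 with $v=\mathbf 1$. Applying this to $x$ or $-x$ shows that $\tilde H$ has rank $r$. Now take $\lambda=\Lambda$. Every rival has a row with $\rho\le\Lambda$, so no rival satisfies $X\tilde H\ge0$. Fact 1 completes the proof. □

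Theorem 2 concerns the factorization step only. Recovering $H$ from $\tilde H$ afterwards also requires the usual compressive sensing conditions on $P$, as in [1].

### 4.3 The threshold for specific dictionaries

A non-negative matrix $W$ is *sufficiently scattered* [5, 6] if $Wa\ge0$ implies $\mathbf 1^Ta\ge\|a\|$, with equality only for multiples of coordinate vectors.

A *random dictionary with $z$ zeros per column* has disjoint sets of rows $Z_1,\dots,Z_r$, each of size $z$. A row in $Z_j$ is zero in column $j$, and the other entries of these rows are independent and uniform on $[1,2]$. Any further rows are arbitrary and strictly positive.

**Theorem 3.**

*(a) A sufficiently scattered dictionary is identifiable and has $\Lambda=1$.*

*(b) For $r\ge3$, the dictionary $W_1$ of Lemma 1 has $\Lambda\ge r-r/\sqrt{\ln r}-2\sqrt r$.*

*(c) A random dictionary with $z\ge2$ zeros per column is identifiable almost surely. With probability at least $0.99$, it has $c(1+r/z)\le\Lambda\le C(1+r/z)$.*

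*Proof.* We prove (c) in Appendix B. The upper bounds in (a) and (c) both come from the following certificate.

**Lemma 5.** *Let $W$ be identifiable and let $V\in\mathbb R^{r\times r}$ have trace zero. Suppose that $Va\ge0$ and $\chi(Va)\le\lambda$ for every non-zero $a$ with $Wa\ge0$. Then $\Lambda(W)\le\lambda$.*

*Proof.* Suppose that all rows $x_i$ of a rival $X$ have $\rho(x_i)>\lambda$. Let $a_i$ be the columns of $X^{-1}$, so that $Wa_i\ge0$. If $x_i\ge0$, then $x_i^TVa_i\ge0$. Otherwise $x_i^TVa_i>0$ by Lemma 2, and identifiability guarantees at least one such row. This contradicts $\sum_ix_i^TVa_i=\operatorname{tr}(XVX^{-1})=0$. □

For (a), suppose that $X\ge0$ and $WX^{-1}\ge0$. In the same notation,
$$r=\mathbf 1^TX^{-1}X\mathbf 1=\sum_i(\mathbf 1^Ta_i)(\mathbf 1^Tx_i)\ge\sum_i\|a_i\|\|x_i\|\ge\sum_ix_i^Ta_i=r.$$
Equality forces each $a_i$ to be a positive multiple of a coordinate vector, so $W$ is identifiable. (This also follows from [5].)

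Now take $V=J-I$. If $Wa\ge0$ and $a\neq0$, then $Va=(\mathbf 1^Ta)\mathbf 1-a\ge0$ and $\chi(Va)\le\|a\|^2/(\mathbf 1^Ta)^2\le1$. Lemma 5 gives $\Lambda\le1$.

For (b), the only row of the rival $X_1$ with a negative entry is $x=(-1,1,\dots,1)$. Since $\varphi(-\tau)\le1/\tau$ and $\varphi(\tau)\le2e^{\tau^2/2}$, we have $F(\tau x)\ge r-r/\tau-2e^{\tau^2/2}$. Take $\tau=\sqrt{\ln r}$. □

Part (b) and Theorem 2(a) show that the failure occurs in the setting of [1] itself. Take $W=W_1$, $n\ge rk$ and $p=\Theta(\log n)$. Uniqueness with probability $1/2$ then requires $d=\Omega(rk)$, although $O((r+k)\log n)$ dimensions make the true factorization the sparsest.

Regularization can remove the dependence on the dictionary. Fu et al. [6, Theorem 1] minimize $\det(W'^TW')$ over exact factorizations $W'H'$ in which $H'\ge0$ has unit row sums. They prove that this recovers the factors, up to permutation and scaling, if the left factor has rank $r$ and the transpose of the right factor is sufficiently scattered.

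**Corollary 1.** *In the regime of Theorem 2(b), let $d\ge(1+\varepsilon)kp/\ln k$. With probability $1-o(1)$, the matrix $\tilde H^T$ is sufficiently scattered. The determinant criterion then recovers $(W,\tilde H)$ for every dictionary $W$.*

*Proof.* Assume (1) with $\lambda=1$, and let $x^T\tilde H\ge0$. If $x$ has a negative entry, then $\rho(x)>1$. The vector $v=\mathbf 1-x/\|x\|$ is non-negative and has $\chi(v)\le1$. Lemma 2 gives $x^Tv>0$, that is, $\mathbf 1^Tx>\|x\|$. If $x\ge0$, then $\mathbf 1^Tx\ge\|x\|$, with equality only for multiples of coordinate vectors. □

## 5 Conclusion

The additive dependence on rank and sparsity in [1] relies on selecting the sparsest factorization. With non-negativity alone, separable instances need $\Theta(\min\{n,rk\log r\})$ dimensions in the worst case, and the cost in the random model is governed by $\Lambda(W)$.

Two questions remain open. The first is the sharp threshold when $r$ is comparable to $k$ or larger. The second concerns non-separable $H$. Isolating every non-zero column, as in Theorem 1(b), takes $O(rk\log(rk))$ dimensions, and we do not know whether the larger logarithm is necessary.

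## A Additional proofs for Section 4.2

### A.1 Proof of Lemma 3

*Estimates for $\varphi$.* Put $R_\ell(t)=\varphi^{(\ell+1)}(t)/\varphi^{(\ell)}(t)>0$. By Cauchy–Schwarz, this ratio is non-decreasing in both $\ell$ and $t$. Integration by parts gives $R_\ell=t+\ell/R_{\ell-1}$ for $\ell\ge1$.

For $t\ge0$ we have $R_2\ge\mathbb EY>3/4$, so
$$R_0\le R_1\le R_2\le R_3\le t+4.\tag{2}$$
For $t<0$, positivity of $R_3$ and $R_4$ gives $|t|R_2\le3$ and $|t|R_3\le4$.

Let $g(t)=1-\varphi(t)+t\varphi'(t)=\int_0^tu\varphi''(u)\,du$. We claim that for every $t\le\sqrt{2\ln r}$,
$$t^2\varphi^{(4)}(t)\le\beta^2\varphi''(t),\qquad t^2\varphi''(t)\le\beta g(t).\tag{3}$$
For $t<0$, the first bound holds with constant $12$. The second holds with constant $2$, because $\varphi''$ is increasing. For $t\ge0$ we have $(t+2)^2\le\beta$, so (2) gives the first bound. The second follows by integrating $(u^2\varphi'')'=(2+uR_2)u\varphi''\le\beta u\varphi''$ over $[0,t]$.

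*Change of measure.* The function $\tau\mapsto F(\tau x)$ is concave and tends to $-\infty$. Let $\tau\ge0$ attain its maximum $\rho\ge0$, and put $t_j=-\tau x_j$. Then $\sum_j\varphi(t_j)=r-\rho\le r$. Since $\varphi(t)\ge e^{t^2/2}$ for $t\ge0$, every $t_j$ is at most $\sqrt{2\ln r}$.

Let $Z=x^Th$, and let $Q$ have density $e^{\theta\rho-\tau Z}$ with respect to $\mu_\theta$. Under $Q$, the $h_j$ are independent compound Poisson variables with jump measures $\theta e^{t_jy}\Pr(Y\in dy)$. The $\ell$th cumulant of $h_j$ is $\theta\varphi^{(\ell)}(t_j)$. Expectations of functions of $h$ are now taken under $Q$. Optimality of $\tau$ gives $\mathbb EZ\le0$, with equality if $\tau>0$.

Put $S=\max\{-Z,0\}$. Apply Jensen's inequality to the convex function $e^{-\tau s}/s$ under the size-biased law of $S$. This gives
$$\mu_\theta(Z<0)=e^{-\theta\rho}\,\mathbb E\big[e^{-\tau S};S>0\big]\ge e^{-\theta\rho}\,\frac{(\mathbb ES)^2}{\mathbb ES^2}\,\exp\Big(-\frac{\tau\,\mathbb ES^2}{\mathbb ES}\Big).\tag{4}$$

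*The ratio in (4).* Write $Z=U-N$, where $U$ and $N$ are the independent, non-negative contributions of the positive and negative coordinates of $x$. Then $\mathbb EU\le\mathbb EN$.

Let $a=\max_j(-x_j)$ and $\theta_0=\theta/(1+\theta)$. The coordinate attaining $a$ has $t_j\ge0$. So $N$ has an independent summand $aN_0$, where $N_0$ is a sum of $\mathrm{Poisson}(\theta_0)$ copies of $Y$. By Jensen's inequality over $U$ and the rest of $N$,
$$\mathbb ES\ge a\,\mathbb E(N_0-\mathbb EN_0)_+=a\,\mathbb E(\mathbb EN_0-N_0)_+\ge a\,e^{-\theta_0}\theta_0\,\mathbb EY\ge a\theta_0/4.$$

On the other hand, $S\le N$ and $t_j+4\le3r$. By (2), we have $\mathbb EN\le3a\theta r^2$ and $\operatorname{Var}N\le9a^2\theta r^3$. Hence $\mathbb ES^2\le9a^2r^4\theta(1+\theta)$, and
$$\frac{(\mathbb ES)^2}{\mathbb ES^2}\ge\frac{\theta}{144\,r^4(1+\theta)^3}.$$

*The exponent in (4).* We may assume $\tau>0$, so that $Z$ is centered and $\sum_jg(t_j)=\rho$. By (3), the cumulants of $\tau Z$ satisfy $\kappa_2\le\beta\theta\rho$ and $\kappa_4\le\beta^2\kappa_2$. Hölder's inequality gives $\kappa_2^3\le(\mathbb E|\tau Z|)^2(3\kappa_2^2+\kappa_4)$. Since $\mathbb ES=\mathbb E|Z|/2$,
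$$\frac{\tau\,\mathbb ES^2}{\mathbb ES}\le\frac{2\kappa_2}{\mathbb E|\tau Z|}\le2\sqrt{3\kappa_2+\kappa_4/\kappa_2}\le2\sqrt{3\beta\theta\rho+\beta^2}.$$
Substituting both estimates in (4) proves the lemma. □

### A.2 Proof of Lemma 4

We use only the first $T$ rows of $P$. Put $\gamma=Tp/d\le1/(r\ln^2k)$, so that $k\gamma=T\theta$. If $\nu$ is the number of ones that a given column of $P$ has in these rows, then $\mathbb E\nu=\gamma$ and $\mathbb E\nu(\nu-1)\le\gamma^2$.

Among the positions in the support of some row of $H$, call one *bad* if it is in two or more supports or has $\nu\ge2$. Call the rest *good*. One of the first $T$ rows is *spoiled* if it has a one at a bad position. Then
$$\mathbb E\,\#\text{bad}\le\frac{r^2k^2}n+rk\gamma^2\le\frac{2k}{r\ln^2k},\qquad\mathbb E\,\#\text{spoiled}\le\frac{\gamma r^2k^2}n+rk\gamma^2\le\frac{2T}{\ln k}.$$

Let $\mathcal F$ reveal the supports of the rows of $H$, the bad positions, and the columns of $P$ at those positions. By Markov's inequality, with probability $1-o(1)$ there are at most $k/(2r\ln k)$ bad positions and at most $T/2$ spoiled rows. Condition on such an outcome.

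The good positions are still independent. Each has a single one, uniformly placed among the first $T$ rows, with probability
$$\gamma'=\frac{Tp}{d+(T-1)(p-1)}\in\Big[\frac\gamma{1+\gamma},\gamma\Big],$$
and otherwise has none there. If row $j$ of $H$ has $k_j$ good positions, the number of them that land in these rows is $\mathrm{Bin}(k_j,\gamma')$.

This law is within total variation distance $\gamma'$ of $\mathrm{Poisson}(k_j\gamma')$ [14]. Replacing all $r$ counts costs at most $r\gamma'=o(1)$. After the replacement, the counts for all pairs of a factor $j$ and a row of $P$ are independent Poisson variables, with means $\theta_j=k_j\gamma'/T\in[\theta',\theta]$.

Each good position is used at most once, so the associated values of $Y$ are independent. The columns of $\tilde H$ indexed by unspoiled rows are therefore independent, with a common law $\mu'$. A sample from $\mu'$ is a sample from $\mu_{\theta'}$ plus independent jumps of total rate at most $r(\theta-\theta')\le1$. No extra jump occurs with probability at least $e^{-1}$, so $\mu'\ge e^{-1}\mu_{\theta'}$. □

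## B Additional proofs for Section 4.3: random dictionaries

### B.1 Identifiability

Choose one row from each $Z_j$. Their determinant is a non-zero polynomial in the random entries, so $W$ has rank $r$ almost surely.

Suppose $W=W'X$ with $W',X\ge0$ and $X$ invertible and non-monomial. Scale the rows of $X$ to sum to one. Let column $j$ of $X$ have $t_j$ non-zero entries, so that $t=\sum_jt_j>r$. A row of $W$ in $Z_j$ is a combination of the $r-t_j$ rows of $X$ that vanish at $j$.

For a fixed support pattern of $X$, the random entries of $W$ therefore lie in a polynomial image of a space of dimension
$$(t-r)+z\sum_j(r-t_j)=zr(r-1)-(z-1)(t-r)<zr(r-1).$$
There are $zr(r-1)$ random entries, so this image has probability zero. A union over the finitely many patterns shows that $W$ is identifiable almost surely.

### B.2 The upper bound on $\Lambda$

Since $1\le\Lambda\le r-1$, we may assume in both bounds that $r$ exceeds a large constant. Both use the following standard estimate.

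**Lemma 6.** *Let $D$ be an $N\times q$ matrix with independent entries. Suppose each entry is either identically zero or the difference of two independent uniform variables on $[1,2]$, and at most half the entries in any column are of the first kind. If $N\ge Cq$, then with probability at least $1-e^{-cN}$ we have $\|Da\|_1\ge cN\|a\|$ for all $a$.*

*Proof.* Fix a unit vector $a$, and let $S_l$ be the set of random entries in row $l$. Comparing second and fourth moments gives $c\|a_{S_l}\|^2\le c\|a_{S_l}\|\le\mathbb E|(Da)_l|\le1$. Also $\sum_l\|a_{S_l}\|^2\ge N/2$.

The variables $|(Da)_l|$ are independent and uniformly sub-Gaussian. So $c_0N\le\|Da\|_1\le2N$ for some constant $c_0\in(0,1)$, except with probability $2e^{-cN}$. Take a union bound over a $(c_0/8)$-net of the sphere, which has size $e^{O(q)}$. Approximation by the net gives first the upper bound $4N$, and then the lower bound $c_0N/2$, on the whole sphere. □

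If $z$ is bounded by a constant, the bound $\Lambda\le r-1$ suffices. So assume that $z$ is large.

Let row $j$ of $V$ be $2/3$ times the average of the rows of $W$ in $Z_j$. Then $V$ has zero diagonal, and $Wa\ge0$ implies $Va\ge0$. We can write $V=J-I+E$, where $E$ has independent centered entries of sub-Gaussian norm $O(z^{-1/2})$. Thus $\|E\|\le C\sqrt{r/z}$ except with probability $2e^{-r}$ [15, Theorem 4.4.5].

Pair up the rows within each $Z_j$, and let $D$ consist of the $r\lfloor z/2\rfloor$ differences. By Lemma 6, except with probability $e^{-cr}$, every $a$ with $Wa\ge0$ satisfies
$$crz\|a\|\le\|Da\|_1\le\tfrac32z\,\mathbf 1^TVa\le\tfrac32z\Big((r-1)\mathbf 1^Ta+\frac{Cr}{\sqrt z}\|a\|\Big).$$
For large $z$ this gives $\mathbf 1^Ta\ge c\|a\|$. Since $Va=(\mathbf 1^Ta)\mathbf 1+(E-I)a$, every such $a\ne0$ has
$$\chi(Va)\le\frac{\|(E-I)a\|^2}{(\mathbf 1^Ta)^2}\le C(1+r/z).$$
Lemma 5 gives the upper bound.

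### B.3 The lower bound on $\Lambda$

Since $\Lambda\ge1$, we may assume that $z/r$ is below a small constant. We construct a rival $I+\delta B$ that moves every zero of $W$ to a positive value.

Fix $j$, and form $N=\lfloor(r-1)/2\rfloor$ disjoint pairs $(i,i')$ of coordinates other than $j$. Let $D$ be the $N\times z$ matrix with entries $W_{li}-W_{li'}$ for $l\in Z_j$. By Lemma 6, $\|Dv\|_1\ge c_1r/\sqrt z$ for every probability vector $v$, for some constant $c_1\in(0,1]$. This holds for all $j$ except with probability $re^{-cr}$.

By the minimax theorem, there is then $u\in[-1,1]^N$ with $D^Tu\ge(c_1r/\sqrt z)\mathbf 1$. Take the one of least norm, and set $u=0$ if none exists. For each pair $(i,i')$, set $G_{ij}=u_{(i,i')}$ and $G_{i'j}=-u_{(i,i')}$. Set the other entries in column $j$ of $G$ to zero. On the event above,
$$(WG)_{lj}\ge c_1r/\sqrt z\qquad\text{for all }j\text{ and all }l\in Z_j.$$

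The columns of $G$ depend on disjoint sets of rows of $W$, so they are independent. Changing the sign of a row of $D$ preserves its law and changes the sign of the corresponding coordinate of $u$. Hence the entries of $G$ have mean zero. The row sums $\sigma_i=\sum_jG_{ij}$ therefore satisfy $\mathbb E|\sigma_i|\le\sqrt r$. By Markov's inequality, $\sum_i|\sigma_i|\le200r^{3/2}$ with probability at least $0.995$.

Put $\alpha=c_1/(4\sqrt z)$. Define $B_{ii}=0$ and
$$B_{ij}=\alpha+\frac{|\sigma_i|}{r-1}-G_{ij}\qquad(i\ne j).$$
For $l\in Z_j$ and $z/r$ small enough,
$$(WB)_{lj}\le2r\alpha+800\sqrt r-c_1r/\sqrt z<0.$$
So for small $\delta>0$, the matrix $W(I+\delta B)^{-1}=W-\delta WB+O(\delta^2)$ is strictly positive. As $W$ has zeros, $X=I+\delta B$ is not monomial, and hence is a rival.

Each row of $B$ has sum at least $(r-1)\alpha$ and entries of magnitude at most $3$. Let $x_i$ be a row of $X$ with a negative entry. For $0<\tau\le1$, Taylor's theorem gives
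$$F(\tau x_i/\delta)\ge\sum_{j\ne i}\big(1-\varphi(-\tau B_{ij})\big)\ge(r-1)\big(\tau\alpha\,\mathbb EY-C\tau^2\big).$$
Taking $\tau$ to be a small constant times $\alpha$ gives $\rho(x_i)\ge cr/z$. Hence $\Lambda\ge cr/z$.

For large $r$, the failure probabilities in B.2 and B.3 sum to less than $0.01$. This completes the proof of Theorem 3(c). □
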